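\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mdp}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\sure}{\mathtt{S}}
\newcommand{\as}{\mathtt{AS}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\expe}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gap}{\mathtt{gap}}
\newcommand{\val}{\mathtt{val}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}

\title{The Optimal Memory Constant for Threshold Constraints with Guarantees in Markov Decision Processes Is Undecidable}
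\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berthon, Randour and Raskin showed that one can decide in $\mathsf{NP}\cap\mathsf{coNP}$ whether the controller of a finite Markov decision process (MDP) can satisfy a parity objective surely, and a reachability or parity objective with a given probability. Their controllers spend memory on timeouts. We prove that deciding exactly how far this memory can be reduced is impossible.

For reachability, unless some finite-memory controller is optimal, coming within $\varepsilon$ of the optimum takes $\Theta(\log(1/\varepsilon))$ memory elements. From any finite set of positive rational matrices, we build a fully observable MDP in which the leading constant $\kappa$ is an explicit function of the lower spectral radius of the set. Consequently, on a fixed graph with two priorities, it is undecidable from the transition probabilities whether $\kappa$ is below a given rational, and whether a simple timeout can be beaten by any controller of the same size. On a restarting version of these MDPs, with a sure B\"uchi and an almost-sure co-B\"uchi objective, infinite memory is needed. There we show that the slowest possible growth of the largest memory element used by time $t$ is $2\kappa\log t$, in the sense of the almost-sure upper limit. Comparing this optimal growth with a rational is thus undecidable as well. All lower bounds allow randomized moves and memory updates, and all upper bounds are deterministic.
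\end{abstract}

\section{Introduction}

\head{Guarantees and timeouts.} \emph{Beyond worst-case synthesis}~\cite{BFRR} asks for a single controller that is correct against every behavior of its environment and performs well against a stochastic model of it. Berthon, Randour and Raskin~\cite{BRR} solved this problem for finite \emph{Markov decision processes} (MDPs) in which the guarantee is a parity objective. Their controllers follow a strategy that is good in probability, and abandon it for a safe one when a counter expires. A bounded counter suffices to reach a target with probability within $\varepsilon$ of the optimum. To satisfy a second parity objective almost-surely, the counter must in general be unbounded. All their decision problems lie in $\mathsf{NP}\cap\mathsf{coNP}$, and their paper ends by asking about the limits of finite-memory strategies.

\head{The memory constant.} We ask how much of this memory is really needed. For reachability, the order of magnitude is easily found: unless a finite-memory strategy is optimal, $\Theta(\log(1/\varepsilon))$ memory elements are necessary and sufficient. So, on a given MDP, all the room for asymptotic improvement lies in the leading factor, which we call the \emph{memory constant}. One might expect it to be the solution of an eigenvalue problem, since the MDP is finite, the controller sees everything, and there is only one probability to optimize. We show that comparing it with a rational number is undecidable.

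\begin{example}\label{ex:intro}
In a state $a$, the controller either gives up or tosses a fair coin. Heads leads to the target and tails leads back to $a$. The guarantee is that the process terminates. A controller with this guarantee never comes back to $a$ with the same memory element, for the environment could repeat that loop forever. With $m$ memory elements, the best it can do is to toss $m-1$ times, and it misses the target with probability $2^{1-m}$. The memory constant is $1$.

Now replace $a$ by $q$ copies arranged in a cycle, with tails leading to the next copy. It is enough to count laps, so $m$ memory elements allow $qm-1$ tosses and the constant drops to $1/q$. The states of the MDP have become part of the counter.
\end{example}

Our construction exploits this effect. The current state can serve as a digit of the counter, or as information on which to base the next move. We build MDPs in which it cannot serve as both, and in which counting is worth more. A controller that makes the best use of its memory then plays a sequence of moves fixed in advance. In other words, \emph{a memory bound and a sure guarantee together force a perfectly informed controller to play blindly.}

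\head{Outline and contributions.} Section~\ref{sec:prelim} defines the memory constant $\kappa$. In Section~\ref{sec:reach}, we turn any $k$ positive rational matrices, with lower spectral radius $\rho$, into an MDP for which
\[
\kappa=\frac{1}{(k+1)\log\frac{1}{\eta\rho}},
\]
where $\eta$ is an explicit scaling factor (Theorem~\ref{thm:main}). The guarantee is just termination. In Section~\ref{sec:undec}, we deduce undecidability on a fixed graph with $56$ controller states (Theorem~\ref{thm:undec}). No algorithm can tell the instances where a simple timeout is exactly optimal for every memory size from those where it is exponentially worse than the optimum. Section~\ref{sec:as} treats the central problem of~\cite{BRR}, with one sure and one almost-sure parity objective. On a restarting version of our MDPs, the optimal growth of the memory is $2\kappa\log t$ as an upper limit (Theorem~\ref{thm:growth}), so undecidability carries over. The factor $2$ appears because a controller must keep abandoning its counter for a fresh one.

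\head{Additional related work.} Sure parity constraints in MDPs were also studied by Almagor et al.~\cite{AKV}. The results of~\cite{BRR} have been extended to finite-memory strategies and stochastic games~\cite{CP}, to Boolean combinations of objectives~\cite{BGR}, and to several reachability thresholds, with exponential upper bounds on memory~\cite{BKW}. Doyen and Guha~\cite{DG} determine which priorities make infinite memory necessary. The B\"uchi and co-B\"uchi pair of Section~\ref{sec:as} is the simplest such case.

The closest quantitative results are those of Chatterjee and Ibsen-Jensen~\cite{CI}, on counters for $\varepsilon$-optimal play over a finite horizon, and of Yamauchi and Tei~\cite{YT}, on the memory needed to attain optimal values under sure constraints in games. Both use pumping arguments like that of Example~\ref{ex:intro}, and both determine orders of magnitude rather than the optimum for a given instance. Measuring the space used by an infinite-memory strategy as a function of time follows Hansen et al.~\cite{HIK}.

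Undecidability is well known when blindness is part of the model~\cite{MHC}, and for spectral quantities of sets of matrices~\cite{TB,BT}. The matrices of Section~\ref{sec:undec} are assembled from classical ideas, credited there. What is new here is that such quantities govern the memory of fully observable MDPs (Lemma~\ref{lem:rigid}), and the exact growth law of Section~\ref{sec:as}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Core concepts}

Logarithms are in base $2$, and $\mathcal{D}(X)$ is the set of probability distributions on a countable set~$X$.

\head{Markov decision processes.} An MDP $\mdp$ consists of a finite directed graph $(S,E)$ without dead ends, a partition of $S$ into \emph{controller states} $S_1$ and \emph{stochastic states} $S_2$, an initial state $s_0$, and a function $\delta\colon S_2\to\mathcal{D}(S)$. Each $\delta(s)$ is rational, and its support is the set of successors of~$s$. A \emph{play} is an infinite path from $s_0$.

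\head{Machines.} Strategies are represented by \emph{machines}. A machine has a countable set $M$ of memory elements, an initial distribution on $M$, a next-move function $M\times S_1\to\mathcal{D}(S)$ that only selects successors, and an update function $M\times E\to\mathcal{D}(M)$. Its \emph{size} is $|M|$. It induces a Markov chain on $S\times M$: first the next state is drawn, then the memory is updated according to the edge taken. The elements of $S\times M$ are called \emph{nodes}, and those of $S_1\times M$ are \emph{controller nodes}. Successors, paths and reachability of nodes refer to transitions of positive probability. A play is \emph{consistent} with the machine if it is the projection of an infinite path from an initial node.

A machine is \emph{plain} if its initial element, moves and updates are deterministic, and an update depends only on the memory and on the state being left. These are the pure Moore machines of~\cite{BRR}. We prove lower bounds for all machines and upper bounds with plain ones, so the results hold for every model in between.

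\head{Objectives.} For $T\subseteq S$, the event $\Diamond T$ consists of the plays that visit $T$. A priority function $p\colon S\to\mathbb{N}$ also denotes the set of plays in which the largest priority seen infinitely often is even. A machine ensures $\sure(p)$ if all its consistent plays belong to $p$. It ensures $\as(p)$ if $p$ has probability one.

\subsection{Technical tools}

\head{Lower spectral radius.} Let $\A=(A_1,\dots,A_k)$ be $n\times n$ matrices with strictly positive rational entries. For a word $w=\sigma_1\dots\sigma_\ell$ over $\{1,\dots,k\}$, let $A_w=A_{\sigma_1}\cdots A_{\sigma_\ell}$. We write $\one$ for the all-ones column vector, $u$ for the row vector $(1/n,\dots,1/n)$, and $\|A_w\|$ for the largest entry of $A_w\one$. The \emph{lower spectral radius} of $\A$ (see~\cite{Jun}) is
\[
\rho=\lim_{\ell\to\infty}\ \min_{|w|=\ell}\|A_w\|^{1/\ell}=\inf_{|w|\geq1}\|A_w\|^{1/|w|},
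\]
the equality being Fekete's lemma. Let $\alpha$ and $\beta$ be the smallest and largest entries occurring in $\A$, and let $\gamma=\alpha/(n\beta)\leq 1/n$. Clearly $n\alpha\leq\rho\leq n\beta$. If $w$ is non-empty, then $A_w\one=A_{\sigma_1}y$ for a positive vector $y$, so any two entries of $A_w\one$ are within a factor $\beta/\alpha$. Hence
\begin{equation}\label{eq:gamma}
\alpha\geq\gamma\rho,\qquad\text{and}\qquad A_w\one\ \geq\ \gamma\|A_w\|\one\ \geq\ \gamma\rho^{|w|}\one\quad\text{for every word }w.
\end{equation}

\head{Probability.} Besides the Borel--Cantelli lemma, we use two classical facts~\cite{Dur}. \emph{Wald's identity}: if $X_1,X_2,\dots$ are i.i.d., $f$ is bounded and $J$ is a bounded stopping time, then $\expe[\sum_{i\leq J}f(X_i)]=\expe[J]\,\expe[f(X_1)]$. \emph{L\'evy's zero-one law}: the conditional probability of an event, given longer and longer prefixes of the run, converges almost-surely to the indicator of that event.

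\subsection{The memory constant}

Fix an MDP, a target $T$, and a priority function $p$ such that $\sure(p)$ can be ensured. Let $v^*$ be the supremum of $\prob[\Diamond T]$ over the machines that ensure $\sure(p)$.

\begin{definition}
Let $\gap(m)$ be the infimum of $v^*-\prob[\Diamond T]$ over the machines of size at most $m$ that ensure $\sure(p)$. The \emph{memory constant} is
\[
\kappa=\limsup_{m\to\infty}\frac{m}{\log(1/\gap(m))},
\]
with $\kappa=0$ if $\gap(m)=0$ for some $m$.
\end{definition}

In the MDPs that we build, the upper limit is a positive limit. The least size that allows an error of at most $\varepsilon$ is then $(\kappa+o(1))\log(1/\varepsilon)$. The next lemma is routine. It shows that this is the right scale in every MDP.

\begin{lemma}\label{lem:order}
The number $\gap(m)$ is computable. Either it is zero for some $m$, or $\gap(m)=2^{-\Theta(m)}$ as $m\to\infty$, with constants depending on the MDP.
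\end{lemma}

\begin{proof}
The upper bound is given by the construction of~\cite[Section~3]{BRR}. A machine that ensures $\sure(p)$ never leaves the set of states from which $p$ can be ensured surely, so we restrict the MDP to this set. There we take a pure memoryless strategy $\lambda^*$ that maximizes $\prob[\Diamond T]$~\cite{BK}, play it for $m-1$ steps, and then switch to a pure memoryless strategy that ensures $p$. Compared with $\lambda^*$, we lose at most the probability that $\lambda^*$ first visits $T$ at a finite time greater than $m-1$. In a finite Markov chain, this is $2^{-\Omega(m)}$. In particular, $v^*$ is the probability achieved by $\lambda^*$, and it is rational.

Now take a machine of size $m$ that ensures $\sure(p)$. Allow its initial element, moves and updates to be chosen freely within their supports. This defines a finite MDP, which has a pure memoryless optimal strategy for $\Diamond T$. We obtain a deterministic machine of size $m$ that is at least as good and has no new consistent play. So $\gap(m)$ is a minimum over finitely many deterministic machines, and it is computable. Let $Q$ be a common denominator of the probabilities in $\delta$. For a deterministic machine, $\prob[\Diamond T]$ is given by a non-singular integer linear system of dimension at most $|S|m$, whose rows have $\ell_1$-norm at most $2Q$. By Cramer's rule, its denominator is at most $(2Q)^{|S|m}$. Thus $\gap(m)$ is zero or at least $2^{-O(m)}$.
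\end{proof}

\section{Memory for reachability under parity constraints}\label{sec:reach}

\head{Overview and key theorem.} Fix positive rational matrices $\A=(A_1,\dots,A_k)$, with $n,\rho,\alpha,\beta,\gamma$ as above. Let $q=k+1$. We identify the \emph{letters} $1,\dots,k$ with the non-zero elements of $\mathbb{Z}_q$. Let $\eta=2^{-d}$, where $d\geq1$ is the least integer such that
\begin{equation}\label{eq:eta}
\eta n\beta\leq\tfrac12\gamma^{3n+2}.
\end{equation}

\begin{definition}\label{def:mdp}
The MDP $\mdp_\A$ (Figure~\ref{fig:mdp}) has controller states $(a,i)$, for $a\in\mathbb{Z}_q$ and $1\leq i\leq n$. We call $a$ the \emph{bank} of $(a,i)$. The stochastic states are $s_0$, $\top$, $\bot$, and the triples $(a,i,\sigma)$ where $\sigma$ is a letter.
\begin{itemize}
\item From $s_0$, each state $(0,j)$ is reached with probability $\eta/n$, and $\top$ with the remaining probability.
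\item In $(a,i)$, the controller \emph{plays a letter} $\sigma$ by moving to $(a,i,\sigma)$, or \emph{gives up} by moving to~$\bot$.
\item From $(a,i,\sigma)$, each state $(a+\sigma,j)$ is reached with probability $\eta A_\sigma(i,j)$, and $\top$ with the remaining probability, which is at least $1/2$.
\item The states $\top$ and $\bot$ are absorbing.
\end{itemize}
The target is $\{\top\}$. The priority function $p$ is $2$ on $\top$ and $\bot$, and $1$ elsewhere.
\end{definition}

\begin{figure}[tb]
\centering
\begin{tikzpicture}[>=latex,every node/.style={font=\small},
  c/.style={draw,circle,inner sep=1pt,minimum size=15mm},
  s/.style={draw,rectangle,minimum size=8mm}]
\node[s] (bot) at (-2.4,0) {$\bot$};
\node[c] (a) at (0,0) {$a,i$};
\node[s] (r) at (2.8,0) {$a,i,\sigma$};
\node[s] (top) at (2.8,-1.5) {$\top$};
\node[c] (b1) at (7,1.2) {$a+\sigma,1$};
\node at (7,0.1) {$\vdots$};
\node[c] (bn) at (7,-1.2) {$a+\sigma,n$};
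\draw[->] (a) -- (bot);
\draw[->] (a) -- (r);
\draw[->] (r) -- (top);
\draw[->] (r) -- node[above,sloped] {$\eta A_\sigma(i,1)$} (b1);
\draw[->] (r) -- node[below,sloped] {$\eta A_\sigma(i,n)$} (bn);
\end{tikzpicture}
\caption{One letter in $\mdp_\A$. Circles belong to the controller. Every letter changes the bank, and every state of the new bank can be reached.}
\label{fig:mdp}
\end{figure}

Thus $\sure(p)$ says that every consistent play ends in $\top$ or $\bot$. We have $v^*=1$, and $\gap(m)$ is the least probability of giving up.

\begin{theorem}\label{thm:main}
For every tuple $\A$ of positive rational matrices, the MDP $\mdp_\A$ satisfies
\[
\lim_{m\to\infty}\gap(m)^{1/m}=(\eta\rho)^q,\qquad\text{and hence}\qquad\kappa=\frac{1}{q\log\frac1{\eta\rho}}.
\]
Moreover, for every $m\geq1$,
\begin{equation}\label{eq:exact}
\gap(m)\ \geq\ \eta^{qm}\cdot\min\Big\{\rho^{qm-1},\ \min_{|w|=qm-1}uA_w\one\Big\}.
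\end{equation}
\end{theorem}

The controller sees $i$, so it could choose its letter row by row. It would then form products of matrices that mix the rows of $A_1,\dots,A_k$, and these may decay much faster than $\rho^\ell$. The theorem says that doing so is not worth the memory it takes. We prove the lower bound in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}.

\subsection{Lower bound}\label{sec:lower}

\head{From machines to circuits.} We first remove randomization, and keep only the number of nodes that a machine uses.

\begin{definition}
A \emph{circuit} is a finite acyclic directed graph whose vertices, called \emph{gates}, each have a controller state as their \emph{type}. A \emph{full set in bank $b$} is a set of $n$ gates of types $(b,1),\dots,(b,n)$. A gate $v$ of type $(a,i)$ is of one of two kinds.
\begin{itemize}
\item It is a leaf, and $\val(v)=1$.
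\item It carries a letter $\sigma$, its children $v_1,\dots,v_n$ form a full set in bank $a+\sigma$, with $v_j$ of type $(a+\sigma,j)$, and $\val(v)=\eta\sum_jA_\sigma(i,j)\val(v_j)$.
\end{itemize}
One full set in bank $0$ is designated as the set of \emph{outputs}. The \emph{value} of the circuit is $\eta/n$ times the sum of the values of its outputs.
\end{definition}

Given a set $Z$ of controller nodes, a run \emph{escapes} $Z$ if it gives up or visits a controller node outside $Z$.

\begin{lemma}\label{lem:circuit}
Consider a machine, finite or not, that ensures $\sure(p)$ in $\mdp_\A$. Let $Z$ be a finite set of controller nodes, and let $e$ be the probability of escaping $Z$. There is a circuit of value at most $e$ with at most $|Z|+nq$ gates. If $Z$ contains all reachable controller nodes, then $|Z|$ gates suffice.
\end{lemma}

\begin{proof}
Let $e(v)$ be the probability of escaping $Z$ from the node $v$. The gates are the reachable nodes of $Z$. If some reachable controller node lies outside $Z$, we add one leaf of each type. This leaf stands for all the nodes outside $Z$ over that state, which all have $e(v)=1$.

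Let $v\in Z$ be a reachable node over $(a,i)$. As $e(v)$ is an average over the successors of $v$, some successor $v'$ has $e(v')\leq e(v)$. If $v'$ lies over $\bot$, then $e(v)=1$ and we make $v$ a leaf. Otherwise $v'$ lies over some $(a,i,\sigma)$. For each $j$, choose a successor $v_j$ of $v'$ over $(a+\sigma,j)$ such that $e(v_j)$ is at most the average of $e$ under the corresponding memory update. Then
\[
e(v)\geq e(v')\geq\eta\sum_jA_\sigma(i,j)\,e(v_j).
\]
We give $v$ the letter $\sigma$ and the children $v_1,\dots,v_n$. The outputs are chosen in the same way among the successors of an initial node $v_0$ with $e(v_0)\leq e$.

A cycle among the gates would give a reachable cycle of the Markov chain that avoids $\top$ and $\bot$, contradicting $\sure(p)$. So we have a circuit. By induction from the leaves, $\val(v)\leq e(v)$ for all gates, and the value of the circuit is at most $e$.
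\end{proof}

\head{Good circuits are blind.} The next lemma is the heart of the construction.

\begin{lemma}\label{lem:rigid}
Let $K\geq1$. Every circuit with at most $nK$ gates has value at least
\[
\eta^K\cdot\min\Big\{\rho^{K-1},\ \min_{|w|=K-1}uA_w\one\Big\}\ \geq\ \gamma\eta\,(\eta\rho)^{K-1}.
\]
\end{lemma}

\begin{proof}
The displayed inequality follows from~\eqref{eq:gamma}, so we prove the first bound. The \emph{height} of a gate is the length of a \emph{shortest} path from it to a leaf. A gate of height $t\geq1$ thus has a child of height $t-1$, and all its children have height at least $t-1$. \emph{Layer $t$} is the set of gates of height $t$.

\smallskip\noindent\emph{Step 1: a gate of height greater than $t$ has a full set of layer $t$ among its descendants.}
Start from this gate, and move to a child of height greater than $t$ as long as there is one. By acyclicity, we stop at some gate. It is not a leaf, and its children have height at least $t$ and at most $t$. They form the required full set.

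\smallskip
Let $L$ be the least height of an output. Each of the layers $0,\dots,L$ contains a full set. For $t<L$, this is Step~1. For $t=L$, either some output has height greater than $L$ and Step~1 applies, or the outputs themselves form a full set in layer $L$. Call a layer $t\leq L$ \emph{thin} if it has exactly $n$ gates, and \emph{thick} otherwise. Let $F$ be the number of thick layers and let $D=K-1-L$. Counting gates gives $n(L+1)+F\leq nK$, so
\begin{equation}\label{eq:count}
D\geq0\qquad\text{and}\qquad F\leq nD.
\end{equation}
A thin layer $t$ is a single full set. We write $b_t$ for its bank and $x_t\in\mathbb{R}^n$ for the vector of its values.

\smallskip\noindent\emph{Step 2: if layers $t-1$ and $t$ are thin, then $\sigma=b_{t-1}-b_t$ is a letter and $x_t=\eta A_\sigma x_{t-1}$.}
Let $v$ be a gate of layer $t$. One of its children is in layer $t-1$. So all its children are in bank $b_{t-1}$, and $v$ carries the letter $\sigma$, which does not depend on $v$. Letters are non-zero, so $b_{t-1}\neq b_t$ and no child of $v$ is in layer $t$. Suppose that a child had height greater than $t$. By Step~1, its descendants would include a full set of layer $t$. This set is the whole layer and contains $v$, which contradicts acyclicity. So the children of $v$ are exactly the gates of layer $t-1$, and the claim follows.

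\smallskip\noindent\emph{Step 3: each thick layer gains at most a constant factor.}
Let $\mu_t$ be the least value in layer $t$, so that $\mu_0=1$. For all $1\leq t\leq L$, by~\eqref{eq:gamma},
\[
\mu_t\geq\eta\alpha\,\mu_{t-1}\geq\gamma\,(\eta\rho)\,\mu_{t-1}.
\]
We use this for the at most $2F$ indices $t$ such that layer $t-1$ or layer $t$ is thick. The thin layers form at most $F+1$ maximal intervals. On such an interval $[t,t+r]$, Step~2 gives $x_{t+r}=\eta^rA_wx_t\geq\eta^r\mu_tA_w\one$ for a word $w$ of length $r$. By~\eqref{eq:gamma}, $\mu_{t+r}\geq\gamma(\eta\rho)^r\mu_t$. Multiplying all these inequalities and using~\eqref{eq:count},
\begin{equation}\label{eq:mu}
\mu_L\geq\gamma^{3F+1}(\eta\rho)^L\geq\gamma^{3nD+1}(\eta\rho)^{K-1-D}.
\end{equation}

\smallskip\noindent\emph{Step 4: conclusion.}
Assume first that $D\geq1$. By~\eqref{eq:eta}, $(\eta\rho)^D\leq\gamma^{(3n+2)D}\leq\gamma^{3nD+2}$. Some output is in layer $L$, so by~\eqref{eq:mu} the value of the circuit is at least
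\[
\frac\eta n\,\mu_L\ \geq\ \eta\,\gamma^{3nD+2}(\eta\rho)^{K-1-D}\ \geq\ \eta^K\rho^{K-1}.
\]
Assume now that $D=0$. Then layers $0,\dots,K-1$ are thin and contain all the gates. The outputs therefore form layer $K-1$. By Step~2, the value of the circuit is $\eta\,u\,x_{K-1}=\eta^KuA_w\one$ for some word $w$ of length $K-1$.
\end{proof}

\subsection{Upper bound}\label{sec:upper}

\head{Playing a word.} A controller that follows a fixed word can use the bank as one digit of its counter.

\begin{definition}\label{def:word}
Let $\omega=\sigma_1\sigma_2\dots$ be an infinite word. Let $a_0=0$ and $a_t=a_{t-1}+\sigma_t$. Define the \emph{counter} $c_t=|\{t'\leq t\mid a_{t'}=a_t\}|$, and let $\ell(m)$ be the largest $\ell$ such that $c_0,\dots,c_\ell\leq m$.

The plain machine $\lambda^\omega_m$ has memory $\{1,\dots,m\}$, initially $1$. After $t$ letters, unless $\top$ has been reached, it is in bank $a_t$ with memory $c_t$. This pair determines $t$. If $t<\ell(m)$, the machine plays $\sigma_{t+1}$ and sets its memory to $c_{t+1}$. If $t=\ell(m)$, it gives up. The memory does not change when a stochastic state is left.
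\end{definition}

This machine ensures $\sure(p)$, and it gives up with probability
\begin{equation}\label{eq:loss}
e^\omega_m=\eta^{\ell(m)+1}\,uA_{\sigma_1\dots\sigma_{\ell(m)}}\one.
\end{equation}

\begin{lemma}\label{lem:word}
There is an infinite word $\omega$ such that $e^\omega_m\leq(\eta\rho)^{qm}\,2^{o(m)}$.
\end{lemma}

\begin{proof}
For each $j\geq1$, take a word of length $j$ that minimizes $\|A_w\|$. Append at most one letter to it, so that its letters sum to $1$ in $\mathbb{Z}_q$, and call the result $w_j$. Then $\|A_{w_j}\|\leq\rho^{|w_j|}2^{o(j)}$. Let $\omega=w_1^q\,w_2^q\,w_3^q\cdots$.

Each block $w_j^q$ starts and ends in bank $0$. Its $q$ copies of $w_j$ follow the $q$ translates of the same walk in $\mathbb{Z}_q$. So the block visits every bank exactly $|w_j|$ times, not counting its last position. A prefix $w$ of $\omega$ of length $\ell$ consists of complete blocks followed by $O(\sqrt\ell)$ letters. It therefore visits every bank $\ell/q+O(\sqrt\ell)$ times, and $\|A_w\|\leq\rho^\ell2^{o(\ell)}$ by submultiplicativity. Hence $\ell(m)=qm+o(m)$, and we conclude by~\eqref{eq:loss}.
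\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A machine of size at most $m$ has at most $nqm$ controller nodes. Let $Z$ be the set of all of them. Lemma~\ref{lem:circuit}, and Lemma~\ref{lem:rigid} with $K=qm$, give~\eqref{eq:exact} and $\gap(m)\geq\gamma\eta(\eta\rho)^{qm-1}$. Lemma~\ref{lem:word} gives the matching upper bound.
\end{proof}

\section{Undecidability of the memory constant}\label{sec:undec}

\head{Post's correspondence problem.} An instance consists of two morphisms $g,g'\colon\{1,\dots,5\}^*\to\{1,2\}^*$. A \emph{solution} is a non-empty word $w$ such that $g(w)=g'(w)$. Neary~\cite{Nea} proved that the existence of a solution is undecidable with five pairs of words, as here.

We encode an instance in positive matrices. The encoding by a squared difference is standard for probabilistic automata (see~\cite{BC}), and the passage to positive matrices is due to Turakainen~\cite{Tur}. The use of a rank-one matrix to turn a threshold into a growth rate comes from Blondel and Tsitsiklis~\cite{BT}. We give the details because we need the exact normalization below.

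\begin{lemma}\label{lem:pcp}
From an instance, one can compute positive rational $8\times8$ matrices $A_1,\dots,A_6$ with $A_1\one=\one$ such that the following holds.
\begin{enumerate}
\item If there is no solution, then $uA_w\one\geq1$ for all $w\in\{1,\dots,6\}^*$, and $\rho=1$.
\item If there is a solution, then $\rho<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $w\in\{1,\dots,5\}^*$, let $X$ and $Y$ be the integers written $g(w)$ and $g'(w)$ in base $3$. The digit $0$ is not used, so $X=Y$ if and only if $g(w)=g'(w)$. Let $I=1$ if $w$ is empty and $I=0$ otherwise. Appending a letter to $w$ changes $X$ and $Y$ affinely and sets $I$ to $0$. So it acts linearly on the row vector $(1,X,Y,X^2,XY,Y^2,I)$. We can therefore compute integer $7\times7$ matrices $B_1,\dots,B_5$, a row vector $x$ and a column vector $y$ such that
\[
f(w):=xB_wy=2(X-Y)^2-1+I.
\]
We have $f(w)=-1$ if $w$ is a solution, and $f(w)\geq0$ otherwise.

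Let $n=8$. Let $U$ be a rational $8\times7$ matrix whose columns form a basis of the kernel of $u$, and let $W=(U^{\mathsf T}U)^{-1}U^{\mathsf T}$. Then $uU=0$ and $W\one=0$, and both $WU$ and $\one u+UW$ are identity matrices. Define
\[
A_\sigma=\one u+\zeta\,UB_\sigma W\quad(1\leq\sigma\leq5),\qquad x'=u+\zeta\,xW,\qquad y'=\one+\zeta\,Uy,\qquad A_6=y'x',
\]
where $\zeta>0$ is a rational small enough to make all these entries positive. For $w\in\{1,\dots,5\}^*$ we have $A_w=\one u+\zeta^{|w|}UB_wW$, and hence
\[
A_w\one=\one,\qquad uA_wy'=x'A_w\one=1,\qquad x'A_wy'=1+\zeta^{|w|+2}f(w).
\]
Any word over $\{1,\dots,6\}$ can be written $w=w_0\,6\,w_1\,6\cdots6\,w_r$ with all $w_j\in\{1,\dots,5\}^*$, and then
\[
uA_w\one=\prod_{0<j<r}\big(1+\zeta^{|w_j|+2}f(w_j)\big).
\]
If there is no solution, this product is at least $1$. Since $\|A_w\|\geq uA_w\one$ and $\|A_1\|=1$, we get $\rho=1$. If $w$ is a solution, then $0<x'A_wy'<1$ and $(A_6A_w)^rA_6=(x'A_wy')^rA_6$ for all $r$. Hence $\rho\leq(x'A_wy')^{1/(|w|+1)}<1$.
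\end{proof}

\head{A fixed graph.} The graph of $\mdp_\A$ depends only on $n$ and $k$. Let $G^*$ be this graph for $n=8$ and $k=6$, together with its target and its two priorities. It has $395$ states, of which $56$ belong to the controller.

The \emph{timeout machine} of size $m$ is $\lambda_m^{111\cdots}$. It always plays letter $1$ and gives up at its $m$-th visit to bank $6$. Always playing letter $1$ is an optimal memoryless strategy for reaching $\top$. So this is the construction of~\cite{BRR}, with a counter that counts laps rather than steps.

\begin{theorem}\label{thm:undec}
Given rational transition probabilities on $G^*$, the following are undecidable:
\begin{enumerate}
\item whether the memory constant is smaller than a given rational;
\item whether, for some $m$, a machine of size $m$ ensures $\sure(p)$ and reaches the target with higher probability than the timeout machine of size $m$.
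\end{enumerate}
This holds even under the promise that either the timeout machine achieves $\gap(m)$ for every $m$, or its error exceeds $\gap(m)$ by a factor $2^{\Omega(m)}$.
\end{theorem}

\begin{proof}
Given an instance of Post's problem, compute $\A$ by Lemma~\ref{lem:pcp}, then $\eta=2^{-d}$ and $\mdp_\A$. Here $q=7$. The timeout machine has $\ell(m)=7m-1$. Since $A_1\one=\one$, its error is $\eta^{7m}$ by~\eqref{eq:loss}.

If there is no solution, then~\eqref{eq:exact} gives $\gap(m)\geq\eta^{7m}$. So the timeout machine is optimal for every $m$, and $\kappa=1/(7d)$. If there is a solution, then $\rho<1$ and $\gap(m)=\eta^{7m}\rho^{7m}2^{o(m)}$ by Theorem~\ref{thm:main}. So the timeout machine is exponentially worse than the optimum, and $\kappa<1/(7d)$.
\end{proof}

Since $\gap(m)$ is computable (Lemma~\ref{lem:order}), it also follows that the first size at which the timeout machine can be beaten, when there is one, is not bounded by any computable function of the instance.

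\section{Memory for almost-sure parity under parity constraints}\label{sec:as}

\head{Overview and key theorem.} We return to an arbitrary tuple $\A$ of positive rational matrices, and let $\kappa$ be the memory constant of $\mdp_\A$. The MDP $\mdp^\circ_\A$ is obtained from $\mdp_\A$ by replacing the loops on $\top$ and $\bot$ with edges to $s_0$. A \emph{round} runs from a visit to $s_0$ to the next visit to $\top$ or $\bot$. Let $p_1=p$, and let $p_2$ be $3$ on $\bot$ and $2$ elsewhere. A \emph{witness} is a machine that ensures both $\sure(p_1)$ and $\as(p_2)$. In other words, every round ends, and almost-surely only finitely many rounds give up.

We now take the memory elements to be positive integers, numbered as the designer of the machine wishes. Let $N_t$ be the largest one used during the first $t$ steps, so that about $\log N_t$ bits of storage have been needed by then. The \emph{growth} of a run is
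\[
\Gamma=\limsup_{t\to\infty}\frac{N_t}{\log t}.
\]

\begin{theorem}\label{thm:growth}
In $\mdp^\circ_\A$, every witness has $\Gamma\geq2\kappa$ almost-surely, and some plain witness has $\Gamma=2\kappa$ almost-surely.
\end{theorem}

The theorem is the conjunction of Lemmas~\ref{lem:growthup} and~\ref{lem:growthlow} below. In both, we measure time in rounds. Each letter ends the round with probability at least $1/2$, so by Borel--Cantelli, round $r$ almost-surely takes $O(\log r)$ steps. A step $t$ of round $r$ then satisfies $\log t=(1+o(1))\log r$. Hence, almost-surely, $\Gamma=\limsup_rN'_r/\log r$, where $N'_r$ is the largest memory element used in the first $r$ rounds.

\subsection{Upper bound}

As in~\cite[Section~4]{BRR}, we let the timeout increase so that the probabilities of giving up are summable. To save memory, we increase it only when it has just expired.

\begin{lemma}\label{lem:growthup}
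Some plain witness has $\Gamma\leq2\kappa$ almost-surely.
\end{lemma}

\begin{proof}
Let $\omega$ be the word of Lemma~\ref{lem:word}, so that $0<e_m^\omega\leq2^{-(1+o(1))m/\kappa}$. Split the positive integers into consecutive intervals $M_1,R_1,M_2,R_2,\dots$ with $|M_j|=j!$ and $|R_j|=j$. The machine works in phases $j=1,2,\dots$. In phase $j$, it plays each round as follows.
\begin{itemize}
\item[\textbf{a)}] Follow $\lambda^\omega_{j!}$, storing the counter value $c$ as the $c$-th element of $M_j$.
\item[\textbf{b)}] If $\lambda^\omega_{j!}$ is about to give up, play letter $1$ instead, up to $j$ times, counting in $R_j$. If $\top$ has still not been reached, give up.
\end{itemize}
On leaving $\top$ or $\bot$, a memory element in $M_j$ is reset to the first element of $M_j$. One in $R_j$ is set to the first element of $M_{j+1}$, which starts phase $j+1$.

This machine is plain, and every round ends. Every phase ends almost-surely. Phase $j$ gives up at most once, and does so with probability at most $2^{-j}$. By Borel--Cantelli, the machine is a witness.

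In any given round, the counter of part \textbf{a)} exceeds $m$ with probability at most $e_m^\omega$. For $\theta>0$ and $m=\lfloor(1+\theta)\kappa\log r\rfloor$, this is summable over $r$. So the largest counter value $Y_r$ seen in the first $r$ rounds is almost-surely at most $(\kappa+o(1))\log r$.

Let round $r$ belong to phase $j\geq2$. Phase $j-1$ has ended, so $Y_r\geq(j-1)!$. If $R_j$ has been entered, then also $Y_r\geq j!$. Whether or not it has,
\[
N'_r\ \leq\ \sum_{i<j}(i!+i)+Y_r+j\ =\ (1+o(1))(j-1)!+Y_r\ \leq\ (2+o(1))\,Y_r.\qedhere
\]
\end{proof}

\subsection{Lower bound}

\head{Escaping small sets.} A \emph{start node} is a reachable node over $s_0$. Let $\nu=nq\kappa$.

\begin{lemma}\label{lem:escape}
There is a constant $\chi>0$ such that, for every witness, every start node $x$ and every finite set $Z$ of controller nodes, a round from $x$ escapes $Z$ with probability at least $\chi\,2^{-|Z|/\nu}$.
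\end{lemma}

\begin{proof}
The witness, started in $x$ and run for one round, ensures $\sure(p)$ in $\mdp_\A$. Apply Lemma~\ref{lem:circuit}, then Lemma~\ref{lem:rigid} with $K=\lceil|Z|/n\rceil+q$. The probability of escaping is at least $\gamma\eta(\eta\rho)^q(\eta\rho)^{|Z|/n}$, and $(\eta\rho)^{1/n}=2^{-1/\nu}$.
\end{proof}

\head{No room for a second counter.} By this lemma, a set that holds the run for $h$ rounds needs about $\nu\log h$ nodes. A machine of growth less than $2\kappa$ has no room for two disjoint sets of this size. We show that it must then keep returning to one node, which no witness can do.

\begin{lemma}\label{lem:growthlow}
Every witness has $\Gamma\geq2\kappa$ almost-surely.
\end{lemma}

\begin{proof}
Suppose that some witness has $\Gamma<2\kappa$ with positive probability. Then there are $\theta\in(0,1/2)$ and $r_*\in\mathbb{N}$ such that, with $C=(2-4\theta)\kappa$, the event
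\[
\Omega=\{\text{no round }r\geq r_*\text{ gives up or uses a memory element larger than }C\log r\}
\]
has positive probability. Fix $\xi\in(0,1/2)$ such that $1+3\xi\leq2^\theta$.

For a start node $x$, let $\tau_x\in\{1,2,\dots,\infty\}$ be the number of rounds that a run from $x$ completes before it is in $x$ again. Let $\Phi_x(h)=\expe[\min(\tau_x,h)]$. An \emph{$h$-excursion} from $x$ consists of the first $\min(\tau_x,h)$ rounds of a run from $x$. We will concatenate independent $h$-excursions, stopping at the latest when their total length reaches $h$. All but the last then have length less than $h$, so they end with a return to $x$. By the Markov property, the concatenation is distributed as an initial segment of a run from $x$, and it has fewer than $2h$ rounds. Finally, call a round \emph{$h$-bad} if it gives up or uses a memory element larger than $C\log(4h)$.

\smallskip\noindent\emph{Step 1: for every large enough $h_0$, there is a start node $x$ such that}
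\begin{itemize}
\item[(i)] $\Phi_x(h_0)\leq h_0^\theta$;
\item[(ii)] \emph{for every $h\geq h_0$, with probability at least $1-\xi$, none of the first $2h$ rounds from $x$ is $h$-bad.}
\end{itemize}
Let $h_0\geq r_*$, and consider the window of rounds $h_0+1,\dots,2h_0$. Call a start node \emph{slow} if it violates~(i). Fix a slow node $x$. From the first round of the window that starts in $x$, if there is one, let $J$ be the number of $h_0$-excursions needed to reach total length $h_0$. At most $J$ rounds of the window start in $x$. Wald's identity gives $\expe[J]\,\Phi_x(h_0)\leq2h_0$, so $\expe[J]\leq2h_0^{1-\theta}$.

At most $C\log(2h_0)$ start nodes have a memory element at most $C\log(2h_0)$. The expected number of rounds of the window that start in a slow one among them is therefore $o(h_0)$. By Markov's inequality, the probability that $\Omega$ holds and all rounds of the window start in slow nodes tends to $0$ as $h_0\to\infty$.

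By L\'evy's zero-one law, with probability $\prob[\Omega]-o(1)$, the event $\Omega$ holds and its conditional probability is at least $1-\xi$ at the start of every round of the window. So for large $h_0$, there is a prefix of positive probability that ends at the start of a round $r_0$ of the window, in a node $x$ that is not slow, and given which $\Omega$ has probability at least $1-\xi$. As $r_0+2h\leq4h$ for $h\geq h_0$, the Markov property gives~(ii).

\smallskip
We fix such $h_0$ and $x$, with $h_0$ large enough in terms of $\chi$, $\theta$ and $\xi$ for the estimates below. We write $\tau$ and $\Phi$ for $\tau_x$ and $\Phi_x$.

\smallskip\noindent\emph{Step 2: if $h\geq h_0$ and $\Phi(h)\leq h^\theta$, then $\Phi(2h)\leq(2h)^\theta$.}
In this step, ``bad'' means $h$-bad. Let $b$ be the probability that an $h$-excursion contains a bad round. Concatenate $h$-excursions until one contains a bad round or the total length reaches $h$, and let $J$ be their number. Only the last one can contain a bad round, and by~(ii) it does so with probability at most $\xi$. Two applications of Wald's identity give $b\,\expe[J]\leq\xi$ and $\Phi(h)\,\expe[J]\geq(1-\xi)h$. Therefore
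\begin{equation}\label{eq:b}
b\leq2\xi\,h^{\theta-1}.
\end{equation}

Let $h'=\lceil h^{1-\theta}\rceil\leq h$. Let $V$ be the set of controller nodes whose memory element is at most $C\log(4h)$, so that $|V|\leq\nu(2-4\theta)\log(4h)$. Let $Z$ be the set of nodes of $V$ from which, with probability at least $1/2$, one of the $h'$ rounds following the current one starts in $x$.

We first show that $Z$ is large. If the first round from $x$ visits $V\setminus Z$, then $\tau>h'$ with conditional probability at least $1/2$. By Markov's inequality, $\prob[\tau>h']\leq\Phi(h)/h'\leq h^{2\theta-1}$. A round that escapes $Z$ is bad or visits $V\setminus Z$. So Lemma~\ref{lem:escape} and~\eqref{eq:b} give
\[
\chi\,2^{-|Z|/\nu}\leq b+2h^{2\theta-1}\leq3h^{2\theta-1}.
\]
Consequently, $V\setminus Z$ is small:
\[
2^{-|V\setminus Z|/\nu}\ \geq\ \frac\chi3\,h^{1-2\theta}\,(4h)^{-(2-4\theta)}\ \geq\ \frac{\chi}{48}\,h^{2\theta-1}.
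\]
Now apply Lemma~\ref{lem:escape} to $V\setminus Z$. Whatever its start node, a round is bad or visits $Z$ with probability at least $\chi^2h^{2\theta-1}/48$. So among $h'$ consecutive rounds, some round does so with probability at least $1-\exp(-\chi^2h^\theta/48)\geq1/2$. By the definition of $Z$, any $2h'$ consecutive rounds contain a bad round or a return to $x$ with probability at least $1/4$, conditionally on the past.

If $\tau>h$, then either the first $h$-excursion contains a bad round, or the first $h$ rounds contain neither a bad round nor a return to $x$. Thus $\prob[\tau>h]\leq b+(3/4)^{\lfloor h/(2h')\rfloor}$. By~\eqref{eq:b}, and since $h/h'$ grows like $h^\theta$,
\[
\Phi(2h)\leq\Phi(h)+h\,\prob[\tau>h]\leq(1+2\xi)h^\theta+h\,(3/4)^{\lfloor h/(2h')\rfloor}\leq(1+3\xi)h^\theta\leq(2h)^\theta.
\]

\smallskip\noindent\emph{Step 3: conclusion.}
By~(i) and Step~2, $\Phi(h)\leq h^\theta$ for all $h=2^ih_0$. Since $\Phi(h)\geq h\,\prob[\tau=\infty]$, the return time $\tau$ is almost-surely finite. So a run from $x$ almost-surely visits $x$ infinitely often.

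On the other hand, a round from $x$ gives up with positive probability. Indeed, we can follow a path from $x$ that never moves to $\top$, and by $\sure(p_1)$ this path reaches $\bot$. Hence a run from $x$ almost-surely gives up infinitely often. As $x$ is reachable, this contradicts $\as(p_2)$.
\end{proof}

\subsection{Undecidability}

\begin{corollary}\label{cor:growth}
There is a fixed graph with $56$ controller states, a B\"uchi objective $p_1$ and a co-B\"uchi objective $p_2$, for which the following is undecidable. Given rational transition probabilities and a rational $C$, is there a machine that ensures $\sure(p_1)$ and $\as(p_2)$ and has $\Gamma<C$ almost-surely? The same holds for plain machines.
\end{corollary}

\begin{proof}
Take $\A$ from Lemma~\ref{lem:pcp}, the MDP $\mdp^\circ_\A$, and $C=2/(7d)$. By Theorem~\ref{thm:growth}, such a machine exists if and only if $\kappa<1/(7d)$, and it can then be chosen plain. As in the proof of Theorem~\ref{thm:undec}, this holds if and only if the instance of Post's problem has a solution.
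\end{proof}

\section{Conclusion}

The existence of a controller with a sure parity guarantee and a probabilistic objective can be decided in $\mathsf{NP}\cap\mathsf{coNP}$~\cite{BRR}. For near-optimal reachability, timeouts use the right order of memory whenever no finite-memory controller is optimal. We have shown that no algorithm can decide exactly how much better one can do. This holds on a fixed graph, for the size of finite-memory controllers as well as for the growth of infinite-memory ones.

Our results concern exact comparison with a rational, and they do not rule out approximation. In the MDPs $\mdp_\A$, the constant can in fact be approximated, since~\eqref{eq:gamma} implies that $\min_{|w|=\ell}\|A_w\|^{1/\ell}$ is within a factor $\gamma^{-1/\ell}$ of $\rho$. We do not know whether the memory constant of an arbitrary MDP can be approximated, nor whether the upper limit that defines it is always a limit. Another question is whether undecidability persists when the only choice of the controller is when to give up.

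\end{document}
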